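\documentclass[twoside]{article}
\usepackage{amsmath, amsthm, amssymb, fullpage}
\usepackage[numbers]{natbib}
\title{How Perturbation Robust Can Clustering Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\maketitle

\begin{abstract}
A small error in the dissimilarities between data points can cause a large change in their clustering. Ackerman and Moore showed that this is unavoidable for algorithms that satisfy two axioms, replication invariance and the three-body rule. Their argument concerns two clusters. It changes two-thirds of all pairs on three points, and a fraction tending to four-ninths on large data.

We remove the three-body rule, treat every number $k$ of clusters, and find the exact constants for both multiplicative and additive perturbations. Replication invariance alone forces two-thirds on small data and one-half on large data. For $k$ clusters the multiplicative constant is $2(k-1)/k^2$. A single clustering function matches all of these bounds.

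For algorithms that recover widely separated clusters and keep identical points together, the unavoidable change does not decay with $k$. It is exactly $1/2$ for multiplicative perturbations and $1-1/k$ for additive ones.
\end{abstract}

\section{Introduction}

The dissimilarities given to a clustering algorithm are usually measured or estimated, so a user would like some assurance that slightly different values would have led to a similar partition. A natural way to compare two partitions is to count the pairs of points that share a cluster in one and not in the other. How small can an algorithm keep the fraction of such pairs, over all data sets and all small perturbations?

Ackerman and Moore~\cite{AM} proved that this fraction reaches two-thirds for every algorithm that obeys two axioms. The three-body rule says that when three points are divided into two clusters, the closest two stay together. Replication invariance says that copying every point the same number of times does not affect the outcome. Their theorem leaves open whether both axioms are needed, whether the constant is optimal, and what happens when more than two clusters are requested. It also leaves the case of large data unsettled. Although two-thirds is asserted for arbitrarily large data, the construction gives a fraction that decreases to four-ninths.

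We settle these questions. The three-body rule turns out to be unnecessary, as replication invariance alone yields two-thirds. On large data it yields one-half in place of four-ninths, even for points on the real line. In fact, two arbitrarily close inputs receive outputs that are as far apart as any two partitions into two clusters can be. For each larger number of clusters we find the exact constant as well, and here additive perturbations prove strictly more harmful than multiplicative ones. The matching upper bounds come from a clustering function that satisfies both axioms. They show in particular that two-thirds cannot be raised, and that it does not persist on large data.

These constants decrease with the number of clusters, because replication invariance allows an algorithm to return clusters of nearly equal size regardless of the data. Useful algorithms do not behave this way, since they find clusters that are sufficiently far apart. We show that any such algorithm, if it keeps identical points together, can be made to change half of all pairs \emph{for every number of clusters}. Nearly the same bound holds for large $k$ on data with no repeated points, provided that the algorithm ignores the names of the points. Under additive perturbations the fraction approaches one as the number of clusters grows.

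There is also a positive side. Under multiplicative perturbations, we construct a function that satisfies all of the above requirements and never changes more than about half of the pairs. The common linkage-based methods can change almost all of them.

\subsection{Previous work}

The closest work is that of Ackerman and Moore~\cite{AM}, whose Theorem~1 we strengthen and whose axioms originate with Wright~\cite{Wright}. Our references are to the arXiv version. We were unable to consult the later conference version~\cite{MA}, which to our recollection gives the constant four-ninths. We claim no credit for that number and treat it as the bound to beat. We reuse two devices from the appendix of~\cite{AM}: joining two inputs by a chain of small perturbations, and shrinking data below the size of an additive perturbation. The quantity $\frac{2(k-1)n}{k^2(n-1)}$ appears in Theorem~4 of~\cite{AM}, as a lower bound for three particular algorithms. We prove it for every replication invariant function and show that it is optimal.

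Our other requirements are variants of familiar ones. Recovery of separated clusters and conditions on duplicated points go back to Fisher and Van Ness~\cite{FVN}, and the former also underlies Kleinberg's impossibility proof~\cite{Kleinberg}. Isomorphism invariance is among the properties studied in~\cite{ABL}.

A different line of research assumes that an instance is robust and seeks efficient algorithms for it~\cite{BL,ABS}. Carlsson and M\'emoli~\cite{CM} obtain stability by returning a hierarchy in place of a partition. Sabit and Anjum~\cite{SA} study the fraction of changed pairs for one rule, assignment to fixed centers. We know of no earlier matching bounds for the question considered here.

Our proofs involve extremal contingency tables. Chac\'on~\cite{Chacon} determines the extremes of agreement for $2\times 2$ tables with given margins, and Liu et al.~\cite{Liu} approximate the least disagreement for general margins, whereas we need the greatest. The least-squares table behind inequality~\eqref{eq:upper} and Appendix~\ref{app:add} is the known \emph{indetermination} coupling; see~\cite{BBM}. All facts that we use are proved below.

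\section{Definitions and notation}

We work in the setting of~\cite{AM}. A \emph{data set} $(X,d)$ consists of a finite set $X$, usually of size $n$, and a symmetric \emph{dissimilarity function} $d:X\times X\to[0,\infty)$ that vanishes on the diagonal. It is \emph{Euclidean} if $d$ gives the distances between (not necessarily distinct) points of a Euclidean space. It is \emph{tie-free} if its $\binom n2$ dissimilarities are positive and distinct. Any configuration of points in a Euclidean space can be made tie-free by an arbitrarily small movement, since each tie is the zero set of a nonzero polynomial.

A \emph{$k$-clustering} is a partition of $X$ into $k$ nonempty clusters. A \emph{clustering function} $\F$ assigns a $k$-clustering $\F(X,d,k)$ to each data set and each $1\le k\le |X|$. We write $\F(d)$ when $X$ and $k$ are understood. A bijection $\sigma:X\to Y$ carries a clustering $C$ to a clustering $\sigma C$, and carries $d$ to the function $\sigma d$ given by $(\sigma d)(\sigma x,\sigma y)=d(x,y)$.

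Two clusterings \emph{disagree} on a pair of points if exactly one of them places the pair in a common cluster. Their \emph{Hamming distance} $\Delta(C,C')$ is the fraction of the $\binom n2$ pairs on which they disagree. Calculations are simpler with the corresponding fraction of all $n^2$ ordered pairs,
\[
D(C,C')=\tfrac{n-1}{n}\,\Delta(C,C').
\]
The \emph{weight} of $A\subseteq X$ is $w(A)=|A|/n$, and we put $q(C)=\sum_i w(C_i)^2$. The \emph{table} of $C$ and $C'$ has entries $x_{ij}=w(C_i\cap C'_j)$. Counting ordered pairs gives
\begin{equation}\label{eq:table}
D(C,C')=q(C)+q(C')-2\sum_{i,j}x_{ij}^2 .
\end{equation}

\begin{lemma}\label{lem:diam}
For $k\ge2$, any two $k$-clusterings of $X$ satisfy $D(C,C')\le 1-1/k$ and
\begin{equation}\label{eq:upper}
D(C,C')\le \Big(1-\frac2k\Big)\big(q(C)+q(C')\big)+\frac{2}{k^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $z=q(C)+q(C')$. Expanding the square gives
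\[
0\le\sum_{i,j}\Big(x_{ij}-\frac{w(C_i)+w(C'_j)}{k}+\frac1{k^2}\Big)^2=\sum_{i,j}x_{ij}^2-\frac zk+\frac1{k^2},
\]
and \eqref{eq:upper} follows from \eqref{eq:table}. Also $D\le 2-z$, because a pair on which the clusterings disagree is split by one of them. The first bound is nondecreasing in $z$, the second is decreasing, and both equal $1-1/k$ at $z=1+1/k$.
\end{proof}

Lastly, the \emph{atoms} of a data set are the connected components of the graph that joins $x$ and $y$ when $d(x,y)=0$. In Euclidean data, an atom consists of all points at one location.

\section{Perturbation robustness of replication invariant algorithms}\label{sec:rep}

We first recall the two kinds of perturbation. Throughout, $\alpha>1$ and $\epsilon>0$ are arbitrary.

\begin{definition}[Perturbations]
A dissimilarity function $d'$ is an \emph{$\alpha$-multiplicative perturbation} of $d$ if $d/\alpha\le d'\le\alpha d$ on all pairs, and an \emph{$\epsilon$-additive perturbation} of $d$ if $|d'-d|\le\epsilon$ on all pairs. When both hold, we call $d$ and $d'$ \emph{close}.
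\end{definition}

These relations are symmetric. We say that $d'$ is \emph{within $\rho$} of $d$ if $|d'-d|<\rho$ on all pairs. If $d$ is positive on pairs of distinct points, then any two dissimilarity functions within $\rho$ of $d$ are close, provided that $\rho$ is small enough in terms of $\alpha$, $\epsilon$ and a lower bound on those positive values.

\begin{definition}[Robustness and sensitivity]
A function $\F$ is \emph{$(\alpha,\delta)$-multiplicative perturbation robust} if $\Delta(\F(X,d,k),\F(X,d',k))<\delta$ for all $X$, $d$, $k$ and all $\alpha$-multiplicative perturbations $d'$ of $d$. For a fixed $k$, its \emph{multiplicative sensitivity} is the limit superior, as $n\to\infty$, of the largest such Hamming distance on $n$ points. The additive notions use $\epsilon$-additive perturbations instead.
\end{definition}

Sensitivity thus measures what a perturbation can do on arbitrarily large data. We turn to the two axioms of~\cite{AM}.

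\begin{definition}[Three-body rule]
If $X=\{a,b,c\}$ and $d(b,c)$ is smaller than both $d(a,b)$ and $d(a,c)$, then $\F(X,d,2)=\{\{a\},\{b,c\}\}$.
\end{definition}

An \emph{$r$-fold replication} of $(X,d)$ adds $r-1$ new copies of each point. Formally, it is a data set $(\hat X,\hat d)$ with $X\subseteq \hat X$, for which there is an $r$-to-one map $\pi:\hat X\to X$ that fixes each point of $X$ and satisfies $\hat d(x,y)=d(\pi x,\pi y)$.

\begin{definition}[Replication invariance]\label{def:rep}
For every tie-free $(X,d)$, every $k\le|X|$ and every replication $(\hat X,\hat d)$ of $(X,d)$, the clusters of $\F(\hat X,\hat d,k)$ are the preimages under $\pi$ of the clusters of $\F(X,d,k)$.
\end{definition}

The axiom in~\cite{AM} is not restricted to tie-free data, so our impossibility results assume less. The reason for the restriction will be clear from the next lemma.

\begin{definition}[Isomorphism invariance]
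For every tie-free $(X,d)$, every $k\le |X|$ and every bijection $\sigma:X\to Y$, we have $\F(Y,\sigma d,k)=\sigma\F(X,d,k)$.
\end{definition}

\begin{lemma}\label{lem:iso}
Replication invariance implies isomorphism invariance.
\end{lemma}
\begin{proof}
Suppose first that $X$ and $Y$ are disjoint. Make $X\cup Y$ a $2$-fold replication of $(X,d)$ by letting $\sigma x$ be the copy of $x$. The output on $X\cup Y$ then restricts to $\sigma\F(X,d,k)$ on $Y$. The same data set is a $2$-fold replication of $(Y,\sigma d)$, so this restriction is also $\F(Y,\sigma d,k)$. In general, factor $\sigma$ through a set disjoint from both $X$ and $Y$.
\end{proof}

If ties were allowed in Definition~\ref{def:rep}, this argument would require a $2$-clustering of an equilateral triangle that is fixed by every permutation, and no function would satisfy the axiom. The lemma uses only that the input does not say which elements are the originals. In a model where copies carry recognizable names, one would assume isomorphism invariance separately.

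\subsection{Impossibility theorem without the three-body rule}

The proof in~\cite{AM} replicates three points into groups $A,B,C$ of size $r$, and compares $\{A,B\cup C\}$ with $\{A\cup B,C\}$. The Hamming distance between these is $2r^2/\binom{3r}2=\frac49\cdot\frac n{n-1}$, which equals $2/3$ only for $r=1$. The optimal constants are instead
\[
\mu_k=\frac{2(k-1)}{k^2}
\qquad\text{and}\qquad
\nu_k=\mu_k+2\Big(1-\frac2k\Big)\theta_k,
\qquad\text{where}\quad
\theta_k=\max_{j\in\{0,\dots,k\}}\frac{j(k-j)}{k(k+j)^2}.
\]
Thus $\mu_2=\nu_2=1/2$, while $\nu_k>\mu_k$ for $k\ge3$. Since $(k+j)^2-8j(k-j)=(k-3j)^2$, for all integers $k\ge2$ we have
\begin{equation}\label{eq:theta}
\theta_k\le\frac1{8k}\qquad\text{and}\qquad \mu_k\le\nu_k\le\frac{9k-10}{4k^2}\le\frac12 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\F$ be replication invariant and let $k\ge2$.
\begin{enumerate}
\item For every $n$ divisible by $k^2$, there are close Euclidean $d,d'$ on $n$ points with
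\[
\Delta(\F(X,d,k),\F(X,d',k))\ge\mu_k\,\frac n{n-1}.
\]
For $k=2$, both data sets can be taken on the real line.
\item For infinitely many $n$, there are $d,d'$ on $n$ points of the real line, each an $\epsilon$-additive perturbation of the other, for which this distance is at least $\nu_k\frac n{n-1}$.
\end{enumerate}
In particular, taking $k=2$ and $n=4$, no replication invariant function is $(\alpha,\delta)$-multiplicative or $(\epsilon,\delta)$-additive perturbation robust for any $\delta\le2/3$.
\end{theorem}

Without the three-body rule, we do not know the output of $\F$ on any particular input. We therefore need the following fact, which applies to all cluster sizes. It is proved in Appendix~\ref{app:table}.

\begin{lemma}\label{lem:table}
For every $k$-clustering $C$ of $k^2$ points there is a permutation $\sigma$ with $D(C,\sigma C)\ge\mu_k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
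We prove part 1 here and part 2 in Appendix~\ref{app:add}. Replicating two tie-free data sets by the same map $\pi$ preserves their closeness. It also preserves the table of their outputs, and hence $D$. So it suffices to find close tie-free $d,d'$ on $k^2$ points with $D(\F(d),\F(d'))\ge\mu_k$.

Move the $k^2$ vertices of a regular simplex slightly to obtain a tie-free $d$. If the movement is small enough, $d$ is close to $\sigma d$ for every permutation $\sigma$. By Lemma~\ref{lem:iso} we have $\F(\sigma d)=\sigma\F(d)$, and Lemma~\ref{lem:table} supplies the required $\sigma$.

It remains to treat $k=2$ on the line. A $2$-clustering of $X=\{1,2,3,4\}$ has type $(1,3)$ or $(2,2)$, according to its cluster sizes. Distinct clusterings of the same type disagree on four of the six pairs, so they have $D=1/2$. Suppose for a contradiction that the following holds.
\begin{quote}
$(*)$ If $d,d'$ are close tie-free data on the line and $\F(d),\F(d')$ have the same type, then $\F(d)=\F(d')$.
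\end{quote}
For $0<t<1$, let $d_t$ be obtained by placing the four points at $-1,-t,t,1$, in this order. Let $U_t$ consist of the tie-free data on the line within $\rho_t$ of $d_t$, where $\rho_t>0$ is so small that any two members of $U_t$ are close.

The permutation $\tau=(1\,4)(2\,3)$ fixes $d_t$ and so preserves $U_t$. For $d\in U_t$, Lemma~\ref{lem:iso} and $(*)$ give $\tau\F(d)=\F(d)$. As $\tau$ fixes no point, $\F(d)$ has type $(2,2)$. By $(*)$ again, $\F$ takes a single value $P_t$ on $U_t$. When $t'$ is near $t$, the sets $U_t$ and $U_{t'}$ intersect, since both contain all tie-free data on the line sufficiently near $d_{t'}$. Hence $P_t$ is locally constant, and so equals one clustering $P$ for all $t\in(0,1)$.

If $t$ is near $0$ and $d\in U_t$ is near enough to $d_t$, then $d$ is close to $(2\,3)d$, because the swap only exchanges distances near $1-t$ with distances near $1+t$. By Lemma~\ref{lem:iso} and $(*)$, $P$ is fixed by $(2\,3)$, and so $P=\{\{1,4\},\{2,3\}\}$. If $t$ is near $1$, the same reasoning applies to $(3\,4)$, which exchanges $1+t$ with $2$, and $2t$ with $1+t$. This gives $P=\{\{1,2\},\{3,4\}\}$, a contradiction.
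\end{proof}

\subsection{An optimally robust clustering function}\label{sec:opt}

We now show that the constants in Theorem~\ref{thm:main} cannot be improved, even if the three-body rule is restored.

Suppose that a set $Y\subseteq X$ is partitioned into pieces called \emph{units}. An \emph{$\ell$-split} of $Y$ is a list $G_1,\dots,G_\ell$ of disjoint, possibly empty, unions of units that cover $Y$. It is \emph{even} if it minimizes $\sum_j w(G_j)^2$ among all $\ell$-splits. If there are at least $\ell$ units, an even split has no empty part, since moving one unit from a part with several units into an empty part would lower the sum. The next lemma limits how far an even split can be from any other split.

\begin{lemma}\label{lem:even}
Let $G$ be an even $\ell$-split of $Y$, let $P$ be a split of $Y$ with any number of parts, and put $x_{ij}=w(P_i\cap G_j)$. Then
\[
\sum_j\Big(w(G_j)-\frac{w(Y)}\ell\Big)^2\le V:=\sum_{i,j}\Big(x_{ij}-\frac{w(P_i)}\ell\Big)^2 .
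\]
If $Y=X$ and $\ell=k\ge2$, then
\begin{equation}\label{eq:even}
D(P,G)\le\Big(1-\frac2k\Big)q(P)+\frac1k-V,
\end{equation}
and if $P$ is also an even $k$-split, then $D(P,G)\le\mu_k$.
\end{lemma}
\begin{proof}
Choose independent uniform shifts $t_i$ modulo $\ell$, and form the $\ell$-split $G'_j=\bigcup_i(P_i\cap G_{j+t_i})$. For each $j$, the quantity $w(G'_j)-w(Y)/\ell$ is the sum over $i$ of the independent mean-zero variables $x_{i,j+t_i}-w(P_i)/\ell$. Hence $\sum_j(w(G'_j)-w(Y)/\ell)^2$ has expectation $V$. An even split minimizes this sum, which proves the first claim.

For $Y=X$ and $\ell=k$, the first claim reads $q(G)\le 1/k+V$. Moreover $\sum x_{ij}^2=V+q(P)/k$. Substituting both into \eqref{eq:table} gives \eqref{eq:even}. If $P$ is even too, then $q(P)=q(G)\le1/k+V$, and \eqref{eq:even} yields $D\le\mu_k-2V/k$.
\end{proof}

\begin{theorem}\label{thm:opt}
There is a clustering function $\F_0$ that satisfies replication invariance and the three-body rule, such that for all $n\ge k\ge2$ and all $d,d'$ on $n$ points,
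\[
\Delta(\F_0(X,d,k),\F_0(X,d',k))\le\nu_k\,\frac n{n-1}.
\]
If $d'$ is a multiplicative perturbation of $d$, the bound holds with $\mu_k$ in place of $\nu_k$.
\end{theorem}
\begin{proof}
For $k=2$, use single linkage with any rule for ties. It satisfies the three-body rule, and it is replication invariant because it merges copies first. Lemma~\ref{lem:diam} gives $D\le1/2$.

Let $k\ge3$. If there are at least $k$ atoms and all have the same size, take the atoms as units. Otherwise take single points as units. Output an even $k$-split of $X$.

We must say which even split is chosen. In a tie-free data set with at least three points, different points have different sorted lists of dissimilarities. Comparing these lists lexicographically orders the points without reference to their names, and so orders the atoms of any replication. On such inputs, including $r=1$, encode each candidate by its in-cluster indicators on pairs of atoms, listed in this order, and choose the lexicographically first. On other inputs choose arbitrarily. The candidates for a replication correspond exactly to those for the original data, so $\F_0$ is replication invariant.

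A multiplicative perturbation preserves the atoms and therefore the units, so Lemma~\ref{lem:even} gives $D\le\mu_k$. For the general bound, suppose an input has $m=ak+j$ units, with $a\ge1$ and $0\le j<k$. The units have equal size, so an even split $G$ has $j$ parts of $a+1$ units and $k-j$ parts of $a$ units. Thus
\begin{equation}\label{eq:qeven}
q(G)=\frac1k+\frac{j(k-j)}{km^2}\le\frac1k+\theta_k .
\end{equation}
Applying \eqref{eq:upper} to any two outputs gives $D\le\nu_k$.
\end{proof}

Together, the two theorems show that the least multiplicative sensitivity of a replication invariant function is exactly $\mu_k$, and the least additive sensitivity is exactly $\nu_k$, with or without the three-body rule. By \eqref{eq:theta}, $\F_0$ always has $\Delta\le\frac n{2(n-1)}$, and on three points $\Delta\le2/3$ is automatic. So $\F_0$ is perturbation robust in both senses for every $\delta>2/3$. It also has $\Delta<2/3$ whenever $n\ge5$, so the constant $2/3$ does not extend to large data.

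\section{Perturbation robustness of algorithms that find separated clusters}

The function $\F_0$ owes its robustness to disregarding cluster structure. We now ask what robustness is possible for algorithms that respond to such structure, at least when it is extremely pronounced.

For $\gamma\ge1$, call a clustering \emph{$\gamma$-separated} if $d(x,y)>\gamma\, d(u,v)$ whenever $x,y$ lie in different clusters and $u,v$ lie in a common cluster ($u=v$ is allowed). Its clusters are then unions of atoms. A data set has at most one $1$-separated $k$-clustering. Indeed, the in-cluster pairs of such a clustering are those with dissimilarity below a threshold, so of any two, one refines the other.

\begin{definition}[Separation rule]
For every $X$ and $k$ there is a $\gamma\ge1$ such that $\F(X,d,k)=C$ whenever $C$ is a $\gamma$-separated $k$-clustering of $(X,d)$.
\end{definition}

The three-body rule is the case $n=3$, $k=2$, $\gamma=1$. Here $\gamma$ may grow arbitrarily fast with $n$. Single, average and complete linkage satisfy the rule with $\gamma=1$. So do $k$-means, $k$-medoids and min-sum with $\gamma=n^2$, since every other $k$-clustering places two distant points in one cluster.

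\begin{definition}[Cohesion]
If $(X,d)$ has at least $k$ atoms, then $\F(X,d,k)$ splits none of them.
\end{definition}

On Euclidean data, cohesion asks only that identical points not be separated needlessly. The linkage-based methods satisfy it there, as do $k$-means and $k$-medoids with a suitable choice among optimal solutions. Our lower bounds apply the axioms to Euclidean data only.

\subsection{Impossibility theorems that do not weaken with $k$}

For a clustering $C$ and $t\ge1$, let $d_{C,t}$ equal $1$ on distinct points in a common cluster, and $t$ on points in different clusters. This function is Euclidean: with orthonormal vectors $e_x$ and $f_i$, send $x\in C_i$ to $(e_x+\sqrt{t^2-1}\,f_i)/\sqrt2$.

The first part of the next theorem uses no form of invariance. The second uses no repeated points.

\begin{theorem}\label{thm:half}
Let $\F$ satisfy the separation rule and let $k\ge2$.
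\begin{enumerate}
\item If $\F$ is cohesive, then for every $n>k$ there are close $d,d'$ on $n$ points of the real line with
\[
\Delta(\F(d),\F(d'))\ge\big\lfloor (n-k+1)^2/4\big\rfloor\Big/\binom n2 .
\]
In particular, the multiplicative sensitivity of $\F$ is at least $1/2$.
\item If $\F$ is isomorphism invariant, then for every $n\ge2k^2$ divisible by $k$ there are close tie-free Euclidean $d,d'$ on $n$ points with
\[
\Delta(\F(d),\F(d'))\ge\Big(\frac12-\frac1{2k}\Big)\frac n{n-1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, place single points $z_1,\dots,z_{k-1}$ at $1,\dots,k-1$. Divide the other points as equally as possible into sets $A$ and $B$, and place $A$ at $0$ and $B$ at $t\in(0,1)$. By the separation rule, $A\cup B$ is a cluster of the output for some $t=t_0$ near $0$, while $A$ and $B\cup\{z_1\}$ are clusters for some $t=t_1$ near $1$. On $[t_0,t_1]$ the nonzero distances are bounded away from zero, so we can divide this interval into finitely many steps with consecutive data sets close. By cohesion, neither $A$ nor $B$ is ever split. At some step they pass from a common cluster to different clusters, and all $|A||B|=\lfloor (n-k+1)^2/4\rfloor$ pairs between them change.

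For part 2, fix $0<\rho\le1/2$ so that any two dissimilarity functions within $\rho$ of the same $d_{C,t}$ are close, whatever $C$ and $t\ge1$ are. Take a tie-free Euclidean $d^*$ within $\rho/2$ of the regular simplex with unit edges. Let $p$ be the fraction of pairs that are in-cluster in $\F(d^*)$. Choose a $k$-clustering $C$ and a set $E$ of unordered pairs as follows.
\begin{itemize}
\item If $p\ge1/2$, let $C$ have clusters of equal size, and let $E$ be its between-cluster pairs.
\item If $p<1/2$, let $C$ have $k-1$ singleton clusters, and let $E$ be its in-cluster pairs.
\end{itemize}
In both cases $|E|\ge(1-1/k)n^2/2$. In the second this follows from $|E|\ge(n-k)^2/2$ and $n\ge2k^2$. In both cases the group $\Gamma$ of permutations that preserve $C$ is transitive on $E$.

For a uniformly random permutation $\tau$ of $X$, each pair is in-cluster in $\F(\tau d^*)=\tau\F(d^*)$ with probability $p$. So for some $d_0=\tau d^*$, the output $\F(d_0)$ disagrees with $C$ on at least half of $E$. Note that $d_0$ is within $\rho/2$ of $d_{C,1}$.

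Let $\gamma$ be given by the separation rule. Choose $1=t_0<t_1<\dots<t_L=3\gamma$ with steps smaller than $\rho/2$, and for $i\ge1$ choose a tie-free Euclidean $d_i$ within $\rho/2$ of $d_{C,t_i}$. Let $h_i$ be the fraction of $E$ on which $\F(d_i)$ disagrees with $C$. Then $h_0\ge1/2$, and $h_L=0$ because $C$ is $\gamma$-separated for $d_L$. Hence $h_i\ge1/2>h_{i+1}$ for some $i$.

Now let $\sigma$ be uniformly random in $\Gamma$. Since $\sigma$ fixes $d_{C,t_i}$, both $d_i$ and $\sigma d_{i+1}$ are within $\rho$ of it, so they are close. By transitivity, $\F(\sigma d_{i+1})=\sigma\F(d_{i+1})$ disagrees with $C$ on any given pair of $E$ with probability $h_{i+1}$. The expected fraction of $E$ on which it disagrees with $\F(d_i)$ is therefore
\[
h_i(1-h_{i+1})+(1-h_i)h_{i+1}=\tfrac12+2\big(h_i-\tfrac12\big)\big(\tfrac12-h_{i+1}\big)\ge\tfrac12 .
\]
For some $\sigma$, it follows that $D(\F(d_i),\F(\sigma d_{i+1}))\ge|E|/n^2\ge(1-1/k)/2$.
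\end{proof}

For additive perturbations, a short scaling argument shows that the separation rule alone forces the largest sensitivity that any function can have.

\begin{theorem}\label{thm:one}
If $\F$ satisfies the separation rule, then for every $k\ge2$ its additive sensitivity is $1-1/k$. Hence it is not $(\epsilon,\delta)$-additive perturbation robust for any $\delta<1$. If the rule always holds with some $\gamma<\alpha$, the same conclusions hold for $\alpha$-multiplicative perturbations.
\end{theorem}
\begin{proof}
Let $k$ divide $n$, let $C$ have $k$ clusters of equal size, and let $C'$ be a $k$-clustering with $k-1$ singletons. Since $\sum x_{ij}^2\le q(C)$, equation \eqref{eq:table} gives $D(C,C')\ge q(C')-q(C)$, which tends to $1-1/k$. For $t>\gamma$, the inputs $(\epsilon/t)\,d_{C,t}$ and $(\epsilon/t)\,d_{C',t}$ have outputs $C$ and $C'$, and they differ by at most $\epsilon$ on every pair. If $\gamma<\alpha$, the inputs $d_{C,\alpha}$ and $d_{C',\alpha}$ serve in the multiplicative case. Lemma~\ref{lem:diam} gives the matching upper bound.
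\end{proof}

\subsection{Attaining one-half}

Theorem~\ref{thm:one} shows that the linkage-based methods have multiplicative sensitivity $1-1/k$. Recovering separated clusters does not have to cost this much. The bound $1/2$ of Theorem~\ref{thm:half} is attained for every $k$, by a function that satisfies all of our axioms at once.

\begin{theorem}\label{thm:attain}
For every $\alpha>1$ there is a clustering function $\F_1$ that satisfies replication invariance, the three-body rule, cohesion, and the separation rule with $\gamma=\alpha^4$, such that for all $n\ge k\ge2$,
\[
\Delta(\F_1(X,d,k),\F_1(X,d',k))\le\frac12\cdot\frac n{n-1}
\]
whenever $d'$ is an $\alpha$-multiplicative perturbation of $d$.
\end{theorem}
\begin{proof}
For $k=2$, single linkage again suffices. Let $k\ge3$ and take the atoms as units. We will pass from a separated clustering to an even split through one intermediate clustering.

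Let $C$ be a $k$-clustering whose clusters are unions of atoms. Call a cluster \emph{heavy} if its weight exceeds $1/2$. If $C$ has a heavy cluster $K$ with at least two atoms, a \emph{softening} of $C$ is obtained by replacing $K$ with an even $2$-split of $K$ and merging two of the other clusters. Otherwise the only softening of $C$ is $C$ itself. Every softening has $k$ clusters.

If there are fewer than $k$ atoms, $\F_1$ returns a $k$-clustering that depends only on $X$. Otherwise it applies the first of the following rules that fits.
\begin{enumerate}
\item[(a)] If there is an $\alpha^4$-separated $k$-clustering, return it.
\item[(b)] If there is an $\alpha^2$-separated $k$-clustering, return a softening of it.
\item[(c)] Return an even $k$-split of $X$.
\end{enumerate}
Choices are made as in the proof of Theorem~\ref{thm:opt}. Replication changes neither weights nor separation, so $\F_1$ is replication invariant. Cohesion and the separation rule hold by construction.

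Let $d'$ be an $\alpha$-multiplicative perturbation of $d$. The two have the same atoms, and we may assume that there are at least $k$. For $\gamma\ge\alpha^2$, a clustering that is $\gamma$-separated for one of them is $(\gamma/\alpha^2)$-separated for the other. We show that the outputs satisfy $D\le1/2$, using
\begin{equation}\label{eq:u}
u^2/2+(1-u)^2\le1/2\qquad\text{for } 1/2\le u\le1 .
\end{equation}

\emph{Both inputs use (c).} Lemma~\ref{lem:even} gives $D\le\mu_k\le1/2$.

\emph{Neither input uses (c).} Their separated clusterings are both $1$-separated for $d$, so they are the same clustering $C$. If $C$ has no heavy cluster, both outputs equal $C$. Otherwise let $K$ be its heavy cluster and $u=w(K)$. In each output, $K$ is a union of at most two clusters. So the outputs agree on all pairs with exactly one point in $K$. Within $K$, describe each output by a two-coloring. The outputs disagree on a pair exactly when the colorings differ at one of its points and not at the other, so these pairs contribute at most $u^2/2$ to $D$. Pairs outside $K$ contribute at most $(1-u)^2$. Now apply \eqref{eq:u}.

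\emph{Exactly one input uses (c).} The other cannot use (a), so the outputs are an even $k$-split $G$ and a softening $P$ of some $C$. If $C$ has no heavy cluster, then $q(P)\le1/2$, and \eqref{eq:even} gives $D\le1/2$.

Otherwise let $K$ be the heavy cluster, let $u=w(K)$, and let $(L,R)$ be the even $2$-split of $K$ that appears in $P$. If $K$ is a single atom, take $(L,R)=(K,\emptyset)$ and regard $R$ as an empty part of $P$. Put
\[
e=w(L)-w(R),\qquad b_j=w(L\cap G_j)-w(R\cap G_j),
\]
so that $\sum_j b_j=e$. By \eqref{eq:u},
\[
q(P)\le\frac{u^2+e^2}2+(1-u)^2\le\frac{1+e^2}2 .
\]
Apply the first claim of Lemma~\ref{lem:even} to the even split $(L,R)$ of $K$ and the split $(K\cap G_j)_j$. This gives $e^2\le\sum_jb_j^2$. Now consider the quantity $V$ for $P$ and $G$. Keeping only the rows of $L$ and $R$, and using $y^2+z^2\ge(y-z)^2/2$, we obtain
\[
V\ge\frac12\sum_j\Big(b_j-\frac ek\Big)^2=\frac12\Big(\sum_jb_j^2-\frac{e^2}k\Big)\ge\Big(1-\frac1k\Big)\frac{e^2}2 .
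\]
Finally, \eqref{eq:even} gives
\[
D(P,G)\le\Big(1-\frac2k\Big)\frac{1+e^2}2+\frac1k-\Big(1-\frac1k\Big)\frac{e^2}2=\frac12-\frac{e^2}{2k}\le\frac12 . \qedhere
\]
\end{proof}

\section{Conclusions}

Replication invariance by itself rules out perturbation robustness for every $\delta\le2/3$, and this range is exact. On large data with $k$ clusters, the least possible sensitivity is $\mu_k$ for multiplicative perturbations and $\nu_k$ for additive ones. The three-body rule affects none of these values.

For cohesive algorithms that recover widely separated clusters, the least possible sensitivities are $1/2$ and $1-1/k$. In the multiplicative case, the amount of separation at which an algorithm commits to a clustering matters. Committing at a ratio below $\alpha$ forces sensitivity $1-1/k$, while waiting until $\alpha^4$ allows $1/2$.

Two questions remain open. For $k\ge3$, part 1 of Theorem~\ref{thm:main} uses dimension $k^2-1$, and we do not know the optimal constant in a fixed dimension. Also, for isomorphism invariant functions that obey the separation rule, our bounds on the least multiplicative sensitivity on tie-free data differ by $1/(2k)$.

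\appendix
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

\begin{proof}
Let $s_1,\dots,s_k\ge1$ be the cluster sizes, so that $\sum s_i=k^2$. We construct a nonnegative integer $k\times k$ matrix $N$ whose $i$th row and $i$th column both sum to $s_i$, and which satisfies
\begin{equation}\label{eq:goal}
\sum_{i,j}N_{ij}^2\le\sum_is_i^2-k^2(k-1).
\end{equation}
This suffices. Sending $N_{ij}$ points of $C_i$ to $C'_j$ defines a clustering $C'$ with the same cluster sizes, so $C'=\sigma C$ for some $\sigma$. By \eqref{eq:table}, $D(C,C')\ge2k^2(k-1)/k^4=\mu_k$.

Start with $N_{ij}=1$ for $i\ne j$ and $N_{ii}=s_i-k+1$. This matrix has the right margins and satisfies \eqref{eq:goal} with equality, but its diagonal may have negative entries. Let $g_i=\max(0,k-1-s_i)$ be the deficit at $i$, and note that $g_i\le k-2$. We remove the deficits in two steps, each of which preserves the margins.

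First, take an edge-maximal simple graph $H$ on $\{1,\dots,k\}$ subject to $\deg(i)\le g_i$ for all $i$. For each edge $\{i,j\}$, set $N_{ij}=N_{ji}=0$ and add $1$ to both $N_{ii}$ and $N_{jj}$. The remaining deficit at $i$ is $r_i=g_i-\deg(i)$. Let $R=\{i:r_i>0\}$ and $c=|R|$. By maximality, $R$ is a clique of $H$. So for $i\in R$ we have $g_i\ge r_i+c-1$, and hence
\begin{equation}\label{eq:g}
g_i^2\ge r_i^2+2r_i(c-1)\ge(2c-1)r_i .
\end{equation}

Second, each $i\in R$ has $k-1-\deg(i)\ge r_i+1$ non-neighbors other than itself, all outside $R$. Choose distinct non-neighbors $v_0,\dots,v_{r_i}$. For $t=1,\dots,r_i$, subtract $1$ from the cells $(i,v_t)$ and $(v_{t-1},i)$, and add $1$ to the cells $(i,i)$ and $(v_{t-1},v_t)$.

Over all $i\in R$, the cells decreased in the second step are distinct. Each has exactly one index in $R$, so it is never increased, and it was untouched by the first step. Each therefore goes from $1$ to $0$. Every negative diagonal entry ends at $0$, and the other diagonal entries are unchanged. Thus the final matrix is nonnegative.

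It remains to compare sums of squares. An off-diagonal cell starts at $1$ and is increased at most once for each $i\in R$. Its value before any increase is therefore at most $c$, and the increase adds at most $2c+1$ to the sum. The diagonal loses $\sum_i g_i^2$, the decreases of the second step lose $\sum_{i\in R}2r_i$, and the off-diagonal changes of the first step only lower the sum. The total change is at most
\[
\sum_{i\in R}\big((2c+1)r_i-2r_i-g_i^2\big),
\]
which is nonpositive by \eqref{eq:g}. So \eqref{eq:goal} still holds.
\end{proof}

\section{The lower bound for additive perturbation}\label{app:add}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $j$ attain the maximum that defines $\theta_k$. Then $j\ge1$, and comparing $j$ with $k-j$ shows that $j\le k/2$. Put $m=k+j$, and take a tie-free set of $m$ points in an interval of length $\epsilon$. Let $P$ be the $k$-clustering that $\F$ returns on it, with cluster sizes $s_a$ and weights $p_a=s_a/m$.

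Let $n=|X|$ be a multiple of $k^2m^2$, and let $C$ be any $k$-clustering of $X$ with weights $p_1,\dots,p_k$. Place $n/m$ points of $X$ at each of the $m$ locations, so that $C_a$ occupies the locations of $P_a$. The result is a replication of an isomorphic copy of the $m$-point data set. By Lemma~\ref{lem:iso} and replication invariance, $\F$ returns $C$ on it. Any two data sets obtained in this way are $\epsilon$-additive perturbations of each other. So it suffices to find a nonnegative table $(x_{ab})$, with both margins equal to $(p_a)$ and all $nx_{ab}$ integers, for which \eqref{eq:table} gives $D\ge\nu_k$.

Write $q=\sum_a p_a^2$ and $q_*=1/k+\theta_k=(k+3j)/m^2$. We have
\begin{equation}\label{eq:sizes}
\sum_a s_a^2=k+3j+\sum_a(s_a-1)(s_a-2).
\end{equation}

Suppose first that every $s_a$ is $1$ or $2$, so that $q=q_*$. Take
\[
x_{ab}=\frac{p_a+p_b}{k}-\frac1{k^2},
\]
which is nonnegative because $p_a\ge1/m\ge1/(2k)$. This table has the required margins and integrality, and it gives equality in \eqref{eq:upper}. Hence $D=2(1-2/k)q_*+2/k^2=\nu_k$.

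Otherwise some $s_a\ge3$, so $j\ge2$ and $k\ge2j\ge4$. Take $x_{ab}=p_ap_b$, which gives $D=2q(1-q)$. By \eqref{eq:sizes}, $q-q_*\ge2/m^2\ge1/(2k^2)$. Moreover, using \eqref{eq:theta} for $q_*$,
\[
q\le\max_a p_a\le\frac{j+1}{3j}\le\frac12
\qquad\text{and}\qquad
q_*\le\frac9{8k}\le\frac9{32}.
\]
Since $\nu_k=2q_*(1-q_*)+2\theta_k^2$, we conclude that
\[
\frac{D-\nu_k}2=(q-q_*)(1-q-q_*)-\theta_k^2\ge\frac1{2k^2}\cdot\frac7{32}-\frac1{64k^2}>0 . \qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABL} M.~Ackerman, S.~Ben-David, and D.~Loker. Towards property-based classification of clustering paradigms. In \emph{NIPS}, 2010.
\bibitem{AM} M.~Ackerman and J.~Moore. When is clustering perturbation robust? arXiv:1601.05900, 2016.
\bibitem{ABS} P.~Awasthi, A.~Blum, and O.~Sheffet. Center-based clustering under perturbation stability. \emph{Information Processing Letters}, 112:49--54, 2012.
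\bibitem{BBM} P.~Bertrand, M.~Broniatowski, and J.-F.~Marcotorchino. Minimization with respect to divergences and applications. In \emph{Geometric Science of Information}, pages 818--828, 2021.
\bibitem{BL} Y.~Bilu and N.~Linial. Are stable instances easy? \emph{Combinatorics, Probability and Computing}, 21:643--660, 2012.
\bibitem{CM} G.~Carlsson and F.~M\'emoli. Persistent clustering and a theorem of J.~Kleinberg. arXiv:0808.2241, 2008.
\bibitem{Chacon} J.~E.~Chac\'on. Explicit agreement extremes for a $2\times2$ table with given marginals. arXiv:2001.07415, 2020.
\bibitem{FVN} L.~Fisher and J.~W.~Van Ness. Admissible clustering procedures. \emph{Biometrika}, 58:91--104, 1971.
\bibitem{Kleinberg} J.~Kleinberg. An impossibility theorem for clustering. In \emph{NIPS}, pages 463--470, 2002.
\bibitem{Liu} J.~Liu, W.~Wang, Q.~Tian, and W.~Wang. An EPTAS for comparing clusterings with prescribed cluster sizes. arXiv:2612.17939, 2026.
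\bibitem{MA} J.~Moore and M.~Ackerman. Foundations of perturbation robust clustering. In \emph{IEEE ICDM}, pages 1089--1094, 2016.
\bibitem{SA} M.~N.~H.~Sabit and F.~Anjum. Stability of partitions induced by nearest-center assignment under perturbations. arXiv:2604.15578, 2026.
\bibitem{Wright} W.~E.~Wright. A formalization of cluster analysis. \emph{Pattern Recognition}, 5:273--282, 1973.
\end{thebibliography}
\end{document}
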